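# Dynamic self-triggered control for nonlinear systems with input-to-state stability and asymptotically optimal sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dynamic self-triggered control (STC) based on hybrid Lyapunov functions is known to give input-to-state stability (ISS) with sampling intervals no shorter than a certified period. We present a mechanism that keeps both guarantees under the same Lyapunov assumption, and we prove that it samples at an asymptotically optimal rate under two further local conditions. Near the origin, the Lyapunov function must have quadratic bounds, and the dynamics must have a linearization with a remainder of higher order. Only this order and a norm bound on the linearization need to be known. Fix a maximal interval and a decay rate below the certified one. Let $\bar h$ be any average interval that can be sustained at this rate, uniformly near the origin, with full knowledge of the plant. Without disturbances, the mechanism takes its $j$th sample no earlier than $j\bar h-O(\log j)$, from every initial state. For persistent disturbances that are sufficiently small relative to a small target level $c$, its average interval is at least $\bar h-O(1/\log(1/c))$. A scalar family of plants shows that no deterministic STC mechanism can improve either order in general. On this family, the existing mechanism based on a finite impulse response filter can lose an amount linear in $j$. The results are asymptotic, and computational efficiency is not claimed.

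## I. Introduction

When a feedback loop is closed over a shared network, every sample has a cost. Event-triggered control (ETC) and self-triggered control (STC) reduce this cost by adapting the sampling instants to the state [1]. ETC observes the plant between samples, whereas STC fixes the next instant when the current sample arrives. Nonlinear STC designs such as [2]–[4] base this decision on the current state.

Hertneck and Allgöwer [5], [6] carried the dynamic variables of ETC [7] over to STC. Their main result [6, Theorem 1] concerns a mechanism that passes past values of a Lyapunov function through a finite impulse response (FIR) filter. It states that the loop is input-to-state stable (ISS), with no disturbance bound required, and that all intervals are at least a certified period $t_{\min}$. Two other mechanisms in [6] have the same guarantees, and later work treats delays [8] and output feedback [9]. However, periodic sampling with period $t_{\min}$ also has these guarantees. The savings of dynamic STC appear in simulations, but not in the theorems of [6].

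Long-run optimality has been studied in other settings. Gleizer, Madnani and Mazo [10] show that choosing each interval greedily can be far from optimal. For known, unperturbed linear plants and finitely many intervals, they optimize the average interval on a finite abstraction and bound the remaining gap a posteriori. Ong, Mazo and Ames [11] learn deadlines on top of a safe ETC layer, using a discretized model and a discounted objective. Further learning approaches are [12], [13]. To our knowledge, no earlier result combines ISS for a nonlinear plant with a vanishing gap to the best average sampling interval.

In this article, we strengthen [6, Theorem 1] by such a guarantee. The contributions are as follows.

(1) We give a dynamic STC mechanism with ISS and the minimal interval of [6]. It needs only one of the parameter sets used there. Under a local regularity assumption and without disturbances, it matches every average interval that is attainable uniformly near the origin, for a given range of intervals and a decay rate below the certified one. It does so with $O(\log t)$ additional samples up to time $t$. The competing sampling sequences may be event-triggered or planned with the exact model, which our mechanism does not know.

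(2) For a small level $c>0$ and persistent disturbances that are sufficiently small relative to $c$, the mechanism stabilizes the corresponding sublevel set. It then loses $O(1/\log(1/c))$ in the average interval.

(3) We prove matching lower bounds for deterministic STC mechanisms on a scalar family of plants. On this family, the FIR mechanism of [6] can incur a linear loss.

Section II states the problem, and Section III develops the stability framework. The mechanism and the main theorem are in Section IV. Section V treats bounded disturbances. Section VI contains two examples, the first of which gives the lower bounds, and Section VII concludes. Proofs are collected in the Appendix.

*Notation and definitions:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $\|w\|_\infty$ for the essential supremum. Further, $\log^+s=\max\{0,\log s\}$ and $\log(1/0)=\infty$. The classes $\mathcal K_\infty$ and $\mathcal{KLL}$ and hybrid solutions are as in [6]. A *word* $u=(u_1,\dots,u_m)$ is a finite sequence of intervals. Its duration is $T(u)=u_1+\dots+u_m$, and $u_{i:l}=(u_i,\dots,u_l)$.

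## II. Setup

### A. Hybrid system model

Let $x\in\mathbb R^n$ combine the plant and controller states. Let $\hat x$ be its last sampled value, $e=\hat x-x$ the sampling error and $w$ a measurable, bounded disturbance. Samples are taken at $0=t_0<t_1<\dots$, and we put $h_j=t_{j+1}-t_j$ and $x_j=x(t_j)$. Between samples,

$$\dot x=f(x,e,w),\qquad \dot e=-f(x,e,w),\tag{1}$$

with $f$ continuous.

The hybrid system $\mathcal H$ consists of (1), a timer, a dynamic variable $\eta\in\mathbb R$ and an auxiliary memory. At $t_j$ it jumps: $e$ and the timer are reset to zero, $h_j$ is selected, and $\eta$ changes from $\eta_j$ to $\eta_{j+1}$. The auxiliary memory, which is absent in [6], holds the elapsed time, recent samples and planned intervals. Like the timer, it is not required to converge.

### B. Stability definition and problem statement

**Definition 1.** $\mathcal H$ is ISS if there are $\beta\in\mathcal{KLL}$ and $\psi\in\mathcal K_\infty$ such that all solutions satisfy, on their domains,

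$$|(x,e,\eta)(t,j)|\le\beta\big(|(x,e,\eta)(0,0)|,t,j\big)+\psi(\|w\|_\infty).$$

To measure sampling performance, fix a Lyapunov function $V$, a rate $\lambda>0$ and a range $[t_{\min},t_{\max}]$.

**Definition 2.** A number $\bar h\ge0$ is *attainable* if there are $b_0\ge0$ and a neighborhood of the origin with the following property. For each $x_0$ in the neighborhood, there are intervals $h_j\in[t_{\min},t_{\max}]$ and a corresponding solution with $w=0$ such that

$$V(x_j)\le \mathrm e^{\,b_0-\lambda t_j}V(x_0),\qquad t_j\ge j\bar h-b_0\qquad\text{for all }j\ge0.\tag{2}$$

The supremum of all attainable numbers is denoted by $h^*$.

The definition does not restrict how the intervals are found, and it allows any fixed overshoot. It thus covers periodic sampling, static and dynamic STC, ETC and offline planning. Clearly $h^*\le t_{\max}$. We seek one mechanism that makes $\mathcal H$ ISS and reaches the average interval $h^*$, without knowledge of $f$ or $h^*$.

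## III. Hybrid Lyapunov functions for arbitrary sampling proposals

In this section, we first bound $V$ between samples. We then use the bounds to make any choice of intervals safe.

### A. Hybrid Lyapunov functions

The following is [6, Assumption 1] for a single parameter set with $\epsilon>0$.

**Assumption 1.** There are locally Lipschitz functions $V$ and $W$, each bounded above and below by $\mathcal K_\infty$ functions of the norm of its argument. There are also a continuous $H\ge0$, constants $\epsilon,\gamma,L>0$ and $\alpha_w\in\mathcal K_\infty$ such that

$$\langle\nabla W(e),-f(x,e,w)\rangle\le LW(e)+H(x,e,w)$$

for all $x,w$ and almost all $e$, and

$$\langle\nabla V(x),f(x,e,w)\rangle\le-\epsilon V(x)-H^2(x,e,w)+\gamma^2W^2(e)+\alpha_w(|w|)$$

for all $e,w$ and almost all $x$.

We use the function $T_{\max}$ of [14] in integral form, and the minimal interval of [6]:

$$T_{\max}(\gamma,\Lambda)=\int_0^\infty\frac{d\phi}{2\Lambda\phi+\gamma(\phi^2+1)},\qquad t_{\min}=\delta\,T_{\max}\big(\gamma,L+\tfrac\epsilon2\big).$$

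Throughout, $\delta\in(0,1)$, $\lambda\in(0,\epsilon)$ and $t_{\max}>t_{\min}$ are arbitrary but fixed. We abbreviate $\kappa=2(\gamma+L)$ and $\bar\alpha=\alpha_w(\|w\|_\infty)$.

**Proposition 1.** Let Assumption 1 hold. For any $h_j>0$ and $0\le s\le h_j$,

$$V(x(t_j+s))\le \mathrm e^{\kappa s}\big(V(x_j)+s\bar\alpha\big).\tag{3}$$

If also $s\le t_{\min}$, then

$$V(x(t_j+s))\le \mathrm e^{-\epsilon s}V(x_j)+s\bar\alpha.\tag{4}$$

*Proof.* See Appendix A1.

Inequality (4) is a case of [6, Proposition 1]. Inequality (3) is crude, but it holds for intervals of any length.

### B. Using the bounds to accept or reject sampling intervals

Fix a level $c\ge0$ and define

$$C_j=\max\{V(x_j),\eta_j,c\},\qquad \eta_{j+1}=\mathrm e^{-\lambda h_j}C_j.\tag{5}$$

At $t_j$, a scheduler proposes an interval $\hat h_j\in[t_{\min},t_{\max}]$. The interval actually used is

$$h_j=\begin{cases}\hat h_j&\text{if }\mathrm e^{(\kappa+\epsilon)\hat h_j}V(x_j)\le C_j,\\ t_{\min}&\text{otherwise.}\end{cases}\tag{6}$$

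Rule (5) is a variant of the reference function mechanism of [6], with $\lambda$ in the role of $\epsilon_{\rm ref}$. Placing a learning layer above a safety layer follows [11], [13].

**Proposition 2.** Let Assumption 1 hold, and put $E(t)=\max\{c,\mathrm e^{-\lambda t}C_0\}$. There is a constant $k_w$ such that, for arbitrary proposals, solutions of $\mathcal H$ with (5) and (6) exist for all time and satisfy

$$V(x(t))\le E(t)+k_w\bar\alpha.\tag{7}$$

If $c=0$, then $\mathcal H$ is ISS. If $\bar\alpha\le k_cc$ with $k_c=(\epsilon-\lambda)\mathrm e^{-(\kappa+\epsilon)t_{\max}}$, then

$$V(x(t))\le E(t)\quad\text{and}\quad C_j=E(t_j).\tag{8}$$

*Proof.* See Appendix A2.

**Remark 1.** The constant $k_w$ grows with $t_{\max}$, and some upper bound on the intervals is needed in general. For $\dot x=-\hat x+w$ and $x_j=0$, a unit disturbance gives $|x_{j+1}|=h_j$.

## IV. A dynamic STC mechanism with ISS and optimality guarantees

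In this section, we design the scheduler. The following assumption is used only for sampling performance.

**Assumption 2.** There are constants $a,c_1,c_2,K_f>0$ and $\theta\in(0,1]$, and matrices $A,B$ with $\|A\|,\|B\|\le a$, such that near the origin

$$c_1|x|^2\le V(x)\le c_2|x|^2,\qquad |f(x,e,w)-Ax-Be|\le K_f\big(|(x,e)|^{1+\theta}+|w|\big).$$

For example, it holds with $\theta=1$ if $V$ is quadratic, $f(0,0,0)=0$ and $f$ is $C^2$ near the origin. Of these quantities, the mechanism uses only $a$ and $\theta$.

### A. Linear models and probing intervals

Let $\mathcal P$ be the compact set of matrix pairs with norms at most $a$. For $P=(A',B')\in\mathcal P$, the linear loop $\dot x=A'x+B'e$ has the transition matrix

$$M_P(h)=I+\int_0^h\mathrm e^{(A'-B')s}\,ds\,A'.$$

For $h\le t_{\max}$ we have $\|M_P(h)\|\le\mu:=\mathrm e^{2at_{\max}}$. For a word $u$ of length $m$, put $M_P(u)=M_P(u_m)\cdots M_P(u_1)$, with $M_P(u)=I$ if $m=0$.

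Let $q=2n+1$ and $d=n^2$, and define the grid

$$\mathcal G=\{t_{\min}+i\Delta:0\le i\le2n\},\qquad \Delta=\min\Big\{\frac{t_{\max}-t_{\min}}{2n},\frac1a\Big\}.$$

Probing on this grid suffices, because it determines all other intervals in a stable way.

**Lemma 1.** There is $K_I\ge1$, depending only on $n,a,t_{\min},t_{\max}$, with the following property. For all $P,P'\in\mathcal P$ and $h\in[t_{\min},t_{\max}]$, there are real weights $\omega_g$ with $\sum_{g\in\mathcal G}|\omega_g|\le K_I$ such that

$$M_P(h)=\sum_{g\in\mathcal G}\omega_gM_P(g),\qquad M_{P'}(h)=\sum_{g\in\mathcal G}\omega_gM_{P'}(g).$$

*Proof.* See Appendix A3.

The scheduler uses the constants

$$\rho=(1+q\mu^2)^{d/2},\qquad \Omega=2\rho K_I,\qquad \sigma=\frac1{20\,(\log\Omega+(\kappa+\lambda)t_{\max})},$$

$$\chi=\frac{(\epsilon-\lambda)t_{\min}}2,\qquad \Pi=1+\frac{t_{\max}}\chi.$$

### B. The scheduler

Let $v_j=V(x_j)/C_j\in[0,1]$, with $v_j=0$ if $C_j=0$. A small $v_j$ is a reserve that allows long intervals to pass (6). The scheduler runs in consecutive cycles, the first starting at $t_0$. A cycle that starts at $t_j$ fixes

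$$\ell=\max\big\{1,\ \theta\min\{\lambda t_j,\log(1/C_j)\}\big\},\qquad \nu=\mathrm e^{-\ell/5},\qquad k=\lceil\sigma\ell\rceil.\tag{9}$$

We call $\ell$ the *order* of the cycle.

Each cycle collects its own list $\mathcal D$ of triples $(h_j,\ x_j/|x_j|,\ x_{j+1}/|x_j|)$ with $h_j\in\mathcal G$. From this list it computes

$$\hat P\in\arg\min_{P\in\mathcal P}\max_{(g,z',y)\in\mathcal D}|y-M_P(g)z'|,\qquad \Sigma_g=\nu^2I+\sum_{(g,z',y)\in\mathcal D}z'z'^\top,$$

where the sum runs over the triples with first entry $g$. Ties, including the case of an empty list, are broken by any fixed rule. Write $\hat M=M_{\hat P}$ and $|y|_g=(y^\top\Sigma_g^{-1}y)^{1/2}$.

Let $z$ be the current state divided by its norm. A word $u\in\mathcal G^m$ with $1\le m\le d$ is *informative* if

$$|\hat M(u_{1:m-1})z|_{u_m}>\nu^{-1/2}.\tag{10}$$

Such a word is predicted to apply its last interval in a direction that the data do not yet cover.

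When no informative word is left, the scheduler solves the planning problem

$$\begin{aligned}\text{maximize}\quad&k\tilde h-\Pi b\\ \text{over}\quad&u\in[t_{\min},t_{\max}]^k,\quad\tilde h\in[0,t_{\max}],\quad b\in[0,\log\ell]\\ \text{subject to}\quad&T(u_{1:i})\ge i\tilde h-b,\quad|\hat M(u_{1:i})z|^2\le\mathrm e^{\,b-\lambda T(u_{1:i})},\quad1\le i\le k.\end{aligned}\tag{11}$$

The feasible set is compact, so a maximizer exists if the set is nonempty. The term $\Pi b$ accounts for the short intervals that are needed later to rebuild the reserve spent by the plan.

> **Algorithm 1: One cycle of the scheduler.** All proposals pass through (6).
>
> 1. *Charge.* Propose $t_{\min}$ while $v_j>\ell^{-2}$, but at most $\lceil2\log\ell/\chi\rceil$ times.
> 2. *Probe.* Start with an empty list $\mathcal D$ and perform at most $4nq+1$ rounds. In each round, compute $\hat P$ and $\Sigma_g$. If no word is informative, go to Step 3. Otherwise, propose the entries of an informative word in turn and add the observed transitions to $\mathcal D$. If all rounds are completed, propose $t_{\min}$ for $k$ samples and end the cycle.
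> 3. *Plan.* Propose the $k$ entries of a word that solves (11), or $t_{\min}$ for $k$ samples if (11) is infeasible. End the cycle.
>
> *Coast.* At every sampling instant in Step 2, first test whether $v_j\le\mathrm e^{-\ell/2}$. If so, propose $t_{\max}$ for $k$ samples and end the cycle.

The coasting test ensures that only nonzero states are normalized. The choice between probing and planning is in the spirit of [15]. We can now state the main result.

**Theorem 1.** Let Assumption 1 hold, and consider $\mathcal H$ with (5), (6), Algorithm 1 and $c=0$. Then $t_{\min}\le h_j\le t_{\max}$ for all $j$, and $\mathcal H$ is ISS.

If Assumption 2 also holds, then for every attainable $\bar h$ there is a constant $K$ such that every solution with $w=0$ satisfies $V(x(t))\le\mathrm e^{-\lambda t}C_0$ and

$$t_j\ge j\bar h-K\big(1+\log^+C_0+\log(1+j)\big)\qquad\text{for all }j\ge0.\tag{12}$$

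In particular, $\liminf_{j\to\infty}t_j/j\ge h^*$ for every such solution.

*Proof.* See Appendix A4.

**Remark 2.** The first part is the conclusion of [6, Theorem 1], and the second part is new. By (12), at most $t/\bar h+O(\log t)$ samples are taken up to time $t$. For $\eta_0=0$, the mechanism has no overshoot and itself realizes (2) for every $\bar h<h^*$. No sampling rule can do so for any $\bar h>h^*$. The logarithmic bound applies to $h^*$ itself whenever $h^*$ is attainable.

**Remark 3.** A cycle uses no data from earlier cycles. If $w$ vanishes after a finite time, the proof therefore applies to all later cycles. Then (12) holds with an additional constant that depends on the solution.

**Remark 4.** The constant $K$ depends on the plant and on $\bar h$, and it can be very large. Problem (11) is nonconvex, and for $c=0$ its size grows with time. Theorem 1 identifies what dynamic STC can achieve, but it does not provide an efficient implementation.

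## V. Results for bounded disturbances

Under a persistent disturbance, the state need not converge to the origin. As in [6, Section V], we then aim at the set $\{x:V(x)\le c\}$ with $c>0$. The mechanism is unchanged. By (9), the size of (11) is now bounded.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\bar h$ be attainable. There are $\bar c\in(0,1)$ and $K$ with the following property. If $0<c\le\bar c$ and

$$\|w\|_\infty^2+\alpha_w(\|w\|_\infty)\le c^{1+\theta},\tag{13}$$

then every solution of $\mathcal H$ with (5), (6) and Algorithm 1 satisfies $V(x(t))\le\max\{c,\mathrm e^{-\lambda t}C_0\}$ and

$$t_j\ge j\bar h-K\Big(1+\log^+C_0+\log(1+j)+\frac j{\log(1/c)}\Big)\qquad\text{for all }j\ge0.\tag{14}$$

*Proof.* See Appendix A4.

Thus the sublevel set is robustly asymptotically stable, and the average interval approaches the disturbance-free benchmark as $c\to0$. If (13) fails, the stability bound (7) remains valid. Compared with [6, Section V], Theorem 2 adds a sampling guarantee, but it needs Assumption 1 globally and a smaller disturbance for a given level.

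## VI. Examples

### A. Example 1: The losses cannot be avoided

Let $\mathcal F$ be the family of scalar loops

$$\dot x=-\hat x+r(\hat x)+w,\qquad r\text{ continuous},\qquad |r(s)|\le\bar r(s):=\tfrac14\min\{|s|,s^2\}.$$

Take $V=6x^2$, $W=|e|$ and $H=\frac54|x|+|w|$. Then $|f|\le\frac54W+H$ and

$$V'f+H^2\le-9x^2+15|xe|+12|xw|+2x^2+5w^2\le-\tfrac12V+25e^2+41w^2.$$

Hence Assumption 1 holds on all of $\mathcal F$ with $\epsilon=\frac12$, $\gamma=5$, $L=\frac54$ and $\alpha_w(s)=41s^2$, and $t_{\min}<\pi/10$. Assumption 2 holds with $A=B=-1$ and $a=\theta=1$.

Fix $t_{\max}\ge4$. For $w=0$ and $x_0\ne0$, the first interval $x_0/(x_0-r(x_0))\in[\frac45,\frac43]$ gives $x_1=0$, after which $t_{\max}$ can be used forever. So $h^*=t_{\max}$, and this value is attainable for every plant in $\mathcal F$.

By an *STC rule* we mean a deterministic choice of $h_j\in[t_{\min},t_{\max}]$ as a function of $x_0,\dots,x_j$.

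**Theorem 3.** For the family $\mathcal F$ and $t_{\max}\ge4$, the following statements hold.

(a) Let $x_0=1$ and $w=0$. Suppose an STC rule ensures $V(x_j)\le K_0\mathrm e^{-\lambda't_j}$ on all of $\mathcal F$, for some $K_0,\lambda'>0$. Then there are a plant in $\mathcal F$ and a constant $K$ such that, for all $j\ge1$, $x_j\neq0$ and

$$t_j\le jt_{\max}-\log_2j+K.$$

(b) Let $r=0$, $x_0=0$ and $0<c\le\frac12$. Suppose an STC rule ensures $V(x_j)\le c$ for all $j$ and all $w$ satisfying (13). Then one such $w$ gives

$$\limsup_{j\to\infty}\frac{t_j}j\le t_{\max}-\frac1{K\log(1/c)},$$

where $K$ depends only on $t_{\min}$.

(c) Consider the FIR mechanism of [6, Theorem 1] with window length $m_F>1$. Let its first parameter set be the one above, let any further sets be valid on $\mathcal F$, and let its intervals not exceed $t_{\max}$. Then, for some plant in $\mathcal F$, with $x_0=1$ and $w=0$,

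$$\limsup_{j\to\infty}\frac{t_j}j\le t_{\max}-\frac{t_{\max}-3}{m_F}.$$

*Proof.* See Appendix A5.

Parts (a) and (b) show that the orders $\log j$ in (12) and $j/\log(1/c)$ in (14) are optimal under our assumptions. Part (b) holds even if the plant is known. Part (c) shows that the FIR mechanism does not satisfy (12).

### B. Example 2: A robot arm

The closed loop of [6, Example 1] is

$$\dot x_1=x_2+w,\qquad\dot x_2=-a_0\sin x_1+a_0\sin\hat x_1-\hat x_1-\hat x_2,\qquad a_0=4.905,$$

where subscripts now denote components. It is reported in [6] that Assumption 1 holds with a quadratic $V$, some $\epsilon\le0.01$ and $t_{\min}=0.175$ s. Assumption 2 holds by smoothness.

Choose $t_{\max}=5\pi/(2\sqrt{a_0})\approx3.546$ s. Solving the linearized equations gives

$$M_{(A,B)}(t_{\max})=\begin{bmatrix}1-a_0^{-1}&a_0^{-1/2}-a_0^{-1}\\-a_0^{-1/2}&-a_0^{-1/2}\end{bmatrix},$$

with eigenvalues of approximately $0.699$ and $-0.354$. Under periodic sampling with period $t_{\max}$, the nonlinear loop therefore contracts by the factor $0.7$ per sample near the origin, in a suitable norm. Since $0.7^2<\mathrm e^{-\lambda t_{\max}}$ for $\lambda<\epsilon$, the value $t_{\max}$ is attainable.

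By Theorem 1, the loop is ISS, and for $w=0$ the average interval converges to $t_{\max}$ from every initial state. This is about twenty times the interval guaranteed by [6, Theorem 1].

## VII. Conclusion

The hybrid Lyapunov assumption behind dynamic STC is enough to make arbitrary sampling proposals safe. With local regularity, this freedom can be used to reach the best uniformly attainable average interval in the disturbance-free case, without a plant model and without giving up ISS. The loss is logarithmic in time, and it is of order $1/\log(1/c)$ per sample under sufficiently small persistent disturbances. Both orders are optimal for deterministic STC. Open points are an efficient replacement for (11), moderate constants, and extensions to output feedback and transmission protocols.

## Appendix

### A. Proofs of main results

#### 1) Proof of Proposition 1

We use the construction of [14], [6]. Since $f$ and $H$ are continuous, the inequalities of Assumption 1 extend to Clarke's directional derivatives. They therefore hold along solutions for almost all times [16].

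For a positive $C^1$ function $\phi(s)$, let $U=V+\gamma\phi W^2$. Using $2\gamma\phi WH-H^2\le\gamma^2\phi^2W^2$, we get

$$\dot U\le-\epsilon V+\gamma\big(\dot\phi+2L\phi+\gamma(\phi^2+1)\big)W^2+\bar\alpha.$$

Moreover, $U\ge V$, with equality just after a sample.

For $\phi\equiv1$ we obtain $\dot U\le\kappa U+\bar\alpha$, which gives (3). Since $t_{\min}<T_{\max}(\gamma,L+\epsilon/2)$, the equation $\dot\phi=-(2L+\epsilon)\phi-\gamma(\phi^2+1)$ has a positive solution on $[0,t_{\min}]$. For this solution, $\dot U\le-\epsilon U+\bar\alpha$, which gives (4). ∎

#### 2) Proof of Proposition 2

Apply (3) if the proposal is accepted and (4) otherwise. In both cases,

$$V(x(t_j+s))\le\mathrm e^{-\epsilon s}C_j+s\,\mathrm e^{\kappa t_{\max}}\bar\alpha,\qquad0\le s\le h_j.\tag{15}$$

This excludes finite escape. With $k_0=t_{\max}\mathrm e^{\kappa t_{\max}}$, it also gives

$$C_{j+1}\le\max\{c,\ \mathrm e^{-\lambda h_j}C_j+k_0\bar\alpha\}.$$

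By induction, $C_j\le E(t_j)+k_1\bar\alpha$ with $k_1=k_0/(1-\mathrm e^{-\lambda t_{\min}})$. Substituting into (15) proves (7) with $k_w=k_0+k_1$.

Let $c=0$, so that $C_0\le V(x_0)+|\eta_0|$. On $[t_j,t_{j+1}]$, after the jump, we have $e=x_j-x$ and $0\le\eta\le C_j$, and $jt_{\min}\le t_j\le t\le t_j+t_{\max}$. The bounds on $V$ and $C_j$, together with the $\mathcal K_\infty$ bounds on $V$, now give the estimate in Definition 1.

Finally, let $\bar\alpha\le k_cc$. Since $c\le C_j$, the last term in (15) is at most

$$(\epsilon-\lambda)s\,\mathrm e^{-\epsilon s}C_j\le(\mathrm e^{-\lambda s}-\mathrm e^{-\epsilon s})C_j.$$

Thus $V(x(t_j+s))\le\mathrm e^{-\lambda s}C_j$ and $C_{j+1}=\max\{c,\mathrm e^{-\lambda h_j}C_j\}$, which yields (8). ∎

#### 3) Proof of Lemma 1

Let $\mathsf p(s)$ be $s$ times the characteristic polynomials of $A'-B'$ for the two pairs. It is real and monic of degree $q$, and its roots have modulus at most $2a$. By the Cayley–Hamilton theorem, all entries of $M_P(\cdot)$ and $M_{P'}(\cdot)$ solve $\mathsf p(d/dh)y=0$.

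Take any real monic $\mathsf p$ of degree $q$ with roots in this disc. Each solution has the form $y(h)=\sum_sp_s(h)\mathrm e^{sh}$, where $s$ runs over the distinct roots and $p_s$ is a polynomial of degree less than the multiplicity of $s$. Since $4a\Delta<2\pi$, the numbers $\mathrm e^{s\Delta}$ are distinct.

The sequence $y(t_{\min}+i\Delta)$ obeys a linear recurrence of order $q$. If $y$ vanishes on $\mathcal G$, the whole sequence vanishes, and hence all $p_s$ are zero. Evaluation on $\mathcal G$ is therefore a bijection from the real solution space to $\mathbb R^q$.

Consequently $y(h)=\sum_g\omega_g(h,\mathsf p)y(g)$ for every solution. Expressing the weights through the fundamental solutions shows that they are continuous in $(h,\mathsf p)$. This pair ranges over a compact set, which gives $K_I$. ∎

#### 4) Proof of Theorems 1 and 2

The first part of Theorem 1 follows from Proposition 2. We prove (14) under (13) for $c\in[0,\bar c]$. The case $c=0$ gives (12).

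Write $M=M_{(A,B)}$, and fix an attainable $\bar h$ with constant $b_0$. Below, $K$ denotes a constant that may change from line to line. It is independent of $c$, $w$, the initial condition, $\ell$ and $j$. We choose a sufficiently large constant $\ell_0>1$ of the same kind, and then take $\bar c^{\,\theta}=\min\{k_c,\mathrm e^{-\ell_0}\}$.

By (13), we have $\bar\alpha\le k_cc$, so (8) holds. This proves the claimed bounds on $V$. If $C_0=0$, then $x\equiv0$, every cycle coasts and $h_j=t_{\max}$. Assume therefore that $C_0>0$. Then $C_j$ is positive and nonincreasing, and $C_{j+1}\ge\mathrm e^{-\lambda h_j}C_j$.

A cycle that starts at time $t$ has order

$$\ell=\max\big\{1,\ \theta\min\{\lambda t-\log^+C_0,\ \log(1/c)\}\big\}.\tag{16}$$

It contains between $\sigma\ell$ and $K\ell$ intervals. Hence the next order $\ell'$ satisfies $\ell\le\ell'\le K\ell$. In Steps 1–5 we consider one cycle with $\ell\ge\ell_0$.

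*Step 1: One interval.* Throughout the cycle, $c^\theta\le C_j^\theta\le\mathrm e^{-\ell}$, and hence $\bar\alpha\le\mathrm e^{-\ell}C_j$. From (3),

$$v_{j+1}\le\mathrm e^{(\kappa+\lambda)t_{\max}}\big(v_j+t_{\max}\mathrm e^{-\ell}\big).\tag{17}$$

If $h_j=t_{\min}$ and $v_j>\ell^{-2}$, then (4) gives

$$v_{j+1}\le\mathrm e^{-2\chi}v_j+K\mathrm e^{-\ell}\le\mathrm e^{-\chi}v_j.\tag{18}$$

On $[t_j,t_{j+1}]$ we have $V(x)\le C_j$. So Assumption 2 applies, $|(x,e)|\le KC_j^{1/2}$ and $|w|\le C_j^{(1+\theta)/2}$. Variation of constants yields

$$|x_{j+1}-M(h_j)x_j|\le KC_j^{(1+\theta)/2}\le KC_j^{1/2}\mathrm e^{-\ell/2}.$$

If $p\le j$ is an index of the cycle with $v_p>\mathrm e^{-\ell/2}$, then $C_j^{1/2}\le C_p^{1/2}\le K\mathrm e^{\ell/4}|x_p|$. For such $p$,

$$|x_{j+1}-M(h_j)x_j|\le K\mathrm e^{-\ell/4}|x_p|\le\nu|x_p|.\tag{19}$$

*Step 2: Charging.* Define the *debt* of the cycle as $D=\log^+(\ell^2v_j)$, evaluated at its first index. Then $D\le2\log\ell$. By (18), charging takes at most $\lceil D/\chi\rceil$ intervals and ends with $v_j\le\ell^{-2}$.

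Probing takes at most $N=(4nq+1)d$ intervals. By (17), $v_j\le K\ell^{-2}$ throughout probing and at its end. Hence all probing proposals pass (6).

*Step 3: Probing ends by planning or coasting.* By (19) with $p=j$, the true pair has residual at most $\nu$ on $\mathcal D$, and therefore so does $\hat P$. Put $R_g=M(g)-\hat M(g)$. Then $|R_gz'|\le2\nu$ for all triples $(g,z',y)\in\mathcal D$, so $\|R_g\Sigma_gR_g^\top\|\le4(\mu^2+N)\nu^2$. For every vector $y$, it follows that

$$|R_gy|\le K\nu|y|_g,\qquad|y|_g\le|y|/\nu.\tag{20}$$

Consider a completed round that starts at index $p$ and applies a word $u$ of length $m$. Keep $\hat M$ and the norms $|\cdot|_g$ as they were at the start of the round. Put $y_i=x_{p+i}/|x_p|$ and $\hat y_i=\hat M(u_{1:i})y_0$. By (19), $|y_i|\le K$.

We claim that some $i<m$ satisfies

$$\big|y_i/|y_i|\big|_{u_{i+1}}>\nu^{-1/4}.\tag{21}$$

Otherwise, $|y_i|_{u_{i+1}}\le K\nu^{-1/4}$ for all $i<m$. Then (19) and (20) give

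$$|y_{i+1}-\hat y_{i+1}|\le\mu|y_i-\hat y_i|+K\nu^{3/4}+\nu.$$

Since $m\le d$, we get $|y_{m-1}-\hat y_{m-1}|\le K\nu^{3/4}$. By (20), $|\hat y_{m-1}|_{u_m}\le K\nu^{-1/4}$. This contradicts (10) for large $\ell$ and proves the claim.

We now use the determinant argument familiar from linear bandits [17]. We have $\det(\Sigma_g+z'z'^\top)=(1+|z'|_g^2)\det\Sigma_g$, and adding data never decreases a determinant. By (21), each completed round multiplies $\prod_g\det\Sigma_g$ by at least $\nu^{-1/2}$.

The product starts at $\nu^{2nq}$ and never exceeds $(1+N)^{nq}$. After $4nq+1$ completed rounds it would be at least $\nu^{-1/2}$, which is impossible for large $\ell$. So the cycle either plans or coasts.

*Step 4: The model predicts all words of length up to $k$.* Suppose that planning starts at index $p$, and let $z=x_p/|x_p|$. Then $v_p>\mathrm e^{-\ell/2}$, and no word is informative. Define

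$$S_m=\sum_{u\in\mathcal G^m}\sum_{g\in\mathcal G}|\hat M(u)z|_g^2.$$

For $m<d$, the failure of (10) gives $S_m\le q^d/\nu$.

To treat larger $m$, we use the lifting $\mathcal L(X)=\sum_g\hat M(g)X\hat M(g)^\top$ known from [18]. It satisfies

$$S_m=\operatorname{tr}\Big(\sum_g\Sigma_g^{-1}\,\mathcal L^m(zz^\top)\Big).$$

The map $\mathcal L$ acts on a space of dimension $d$ and has spectral radius at most $q\mu^2$. The absolute values of the coefficients of its characteristic polynomial thus sum to at most $(1+q\mu^2)^d=\rho^2$. By the Cayley–Hamilton theorem,

$$S_{m+d}\le\rho^2\max_{m\le i<m+d}S_i.$$

By induction, $S_m\le\rho^{2m}q^d/\nu$ for all $m$. With (20), this gives $|R_g\hat M(u)z|\le K\rho^m\nu^{1/2}$ for all $g\in\mathcal G$ and $u\in\mathcal G^m$.

For $u\in\mathcal G^m$, we have the telescoping identity

$$M(u)-\hat M(u)=\sum_{i=1}^mM(u_{i+1:m})\,R_{u_i}\,\hat M(u_{1:i-1}).$$

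Since $\mu\le\rho$, it follows that $|(M(u)-\hat M(u))z|\le K(2\rho)^m\nu^{1/2}$.

For a word $u\in[t_{\min},t_{\max}]^m$, expand each factor by Lemma 1, with the same weights for both models. The bound becomes $K\Omega^m\nu^{1/2}$. If $m\le k$, the choice of $\sigma$ ensures $\Omega^m\mathrm e^{\lambda T(u)/2}\le K\mathrm e^{\ell/20}$, whereas $\nu^{1/2}=\mathrm e^{-\ell/10}$. Therefore

$$|(M(u)-\hat M(u))z|\le\tfrac12\mathrm e^{-\lambda T(u)/2}\qquad(m\le k).\tag{22}$$

If these intervals are actually applied from index $p$, then (19) also gives

$$\Big|\frac{x_{p+m}}{|x_p|}-M(u)z\Big|\le m\mu^m\nu\le\Omega^m\nu\le\tfrac12\mathrm e^{-\lambda T(u)/2}.\tag{23}$$

*Step 5: The last $k$ intervals.* Consider planning first. Apply Definition 2 to the initial states $\varsigma z$ with $\varsigma\downarrow0$. Along a subsequence, the first $k$ intervals converge to a word $u^*$.

By (2), (3), Assumption 2 and variation of constants, these solutions have one-step linearization errors of order $\varsigma^{1+\theta}$. Dividing the states by $\varsigma$ and passing to the limit in (2) gives, for $i\le k$,

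$$T(u^*_{1:i})\ge i\bar h-b_0,\qquad|M(u^*_{1:i})z|^2\le\frac{c_2}{c_1}\,\mathrm e^{\,b_0-\lambda T(u^*_{1:i})}.$$

Put $b^*=b_0+\log(4c_2/c_1)$. By (22), the triple $(u^*,\bar h,b^*)$ is feasible for (11) once $\log\ell_0\ge b^*$. The maximizer $(u,\tilde h,b)$ thus satisfies

$$k(\bar h-\tilde h)+\Pi b\le\Pi b^*,\qquad0\le b\le\log\ell,\qquad T(u_{1:i})\ge i\tilde h-b.\tag{24}$$

Suppose that the first $i$ planned intervals have been accepted. By (11), (22) and (23),

$$|x_{p+i}|\le2\,\mathrm e^{(b-\lambda T(u_{1:i}))/2}|x_p|.$$

Since $C_{p+i}\ge\mathrm e^{-\lambda T(u_{1:i})}C_p$, we obtain

$$v_{p+i}\le\frac{4c_2}{c_1}\,\mathrm e^bv_p\le K\mathrm e^b\ell^{-2}\le K/\ell.$$

So the next proposal passes (6), and by induction the whole plan is executed. As $\ell'\le K\ell$, the debt $D'$ of the next cycle satisfies

$$D'\le b+K.\tag{25}$$

If the cycle instead coasts from index $p$, then (17) and the choice of $\sigma$ give, for $i\le k$,

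$$v_{p+i}\le K\mathrm e^{\ell/20}\big(\mathrm e^{-\ell/2}+kt_{\max}\mathrm e^{-\ell}\big)\le\ell^{-2}.$$

All coasting proposals are therefore accepted. Then (24) and (25) hold with $\tilde h=t_{\max}$ and $b=0$.

*Step 6: Summation.* Let $\Psi_j=j\bar h-t_j$, which grows by at most $t_{\max}$ per interval. At the start of a cycle, put $\Phi=\Psi_j+(\Pi-1)D$.

Over a cycle with $\ell\ge\ell_0$, Steps 2 and 5 show that $\Psi_j$ grows by at most

$$(\Pi-1)D+K+k(\bar h-\tilde h)+b.$$

With (24) and (25), the value $\Phi'$ at the start of the next cycle satisfies

$$\Phi'-\Phi\le K+k(\bar h-\tilde h)+\Pi b\le K+\Pi b^*.\tag{26}$$

For $i\le k$, (24) also gives $i(\bar h-\tilde h)\le\Pi b^*$. Hence, at every index within the cycle,

$$\Psi_j\le\Phi+K+\Pi b^*+\log\ell.\tag{27}$$

Let $j_1$ be the first index of the first cycle with $\ell\ge\ell_0$. It exists by (16), because $\theta\log(1/c)\ge\ell_0$. The preceding cycle starts before time $(\ell_0/\theta+\log^+C_0)/\lambda$ and contains at most $K$ intervals. So $j_1\le K(1+\log^+C_0)$, and the order at $j_1$ is at most $K$. Both $\Phi$ at $j_1$ and all $\Psi_j$ with $j\le j_1$ are thus at most $K(1+\log^+C_0)$.

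By (16), a cycle that starts at an index $i\ge j_1$ contains at least

$$\sigma\min\{\ell_0+\theta\lambda t_{\min}(i-j_1),\ \theta\log(1/c)\}$$

intervals. It therefore either multiplies $1+i-j_1$ by a fixed factor greater than one, or contains at least $\sigma\theta\log(1/c)$ intervals. The number of cycles completed between $j_1$ and $j$ is consequently at most

$$K\Big(\log(1+j)+\frac j{\log(1/c)}\Big).$$

The cycle that contains $j$ has $\ell\le1+\lambda t_{\max}j$. Summing (26) and applying (27) proves (14), and with it (12). Dividing (12) by $j$ and taking the supremum over attainable $\bar h$ gives $\liminf_jt_j/j\ge h^*$. ∎

#### 5) Proof of Theorem 3

Call an interval *long* if $h_j\ge3$ and *short* otherwise. Each short interval adds at least $t_{\max}-3\ge1$ to $jt_{\max}-t_j$. For $w=0$,

$$x_{j+1}=(1-h_j)x_j+h_jr(x_j),$$

so a long interval gives $|x_{j+1}|\ge\frac54|x_j|$.

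(a) We choose the values $r(x_j)$ recursively. Given distinct nonzero $x_0,\dots,x_j$, the rule selects $h_j$. As $r(x_j)$ ranges over $[-\bar r(x_j),\bar r(x_j)]$, the state $x_{j+1}$ ranges over an interval of length $2h_j\bar r(x_j)$. We can thus make $x_{j+1}$ different from all earlier states, with

$$|x_{j+1}|\ge\tfrac12h_j\bar r(x_j).\tag{28}$$

Any finitely many of the chosen values are interpolated by a function $r=\bar r\,\tilde r$, where $\tilde r:\mathbb R\setminus\{0\}\to[-1,1]$ is continuous and $r(0)=0$. Each finite part of the sequence is therefore a trajectory of a plant in $\mathcal F$. The hypothesis gives $6x_j^2\le K_0\mathrm e^{-\lambda't_j}$ for all $j$.

In particular, the $x_j$ accumulate only at zero. Piecewise linear interpolation of $\tilde r$ on each half-line then yields a single plant in $\mathcal F$ that generates the whole sequence.

Put $y_j=\log^+(1/|x_j|)$ and $y^*=\log(8/t_{\min})>0$. A long interval does not increase $y_j$. By (28), any interval gives $y_{j+1}+y^*\le2(y_j+y^*)$. If $n_j$ of the first $j$ intervals are short, it follows from $y_0=0$ that

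$$y_j+y^*\le2^{n_j}y^*.$$

On the other hand, the exponential decay and $t_j\ge jt_{\min}$ give $y_j+y^*\ge j/K$. Hence $n_j\ge\log_2j-K$, which proves (a).

(b) On each interval, take $w=\pm c/7$, which satisfies (13) since $42(c/7)^2\le c^2$. Choose the sign after $h_j$ has been selected, so that

$$|x_{j+1}|=|1-h_j|\,|x_j|+h_jc/7.$$

For $j\ge1$, this gives $t_{\min}c/7\le|x_j|\le\sqrt{c/6}$. Each long interval at least doubles $|x_j|$. A run of consecutive long intervals after $t_1$ thus has length at most $\log_2\big(7/(t_{\min}\sqrt{6c})\big)$. The asymptotic fraction of short intervals is therefore at least $1/(K\log(1/c))$, which proves (b).

(c) The proof of [6, Theorem 1] establishes, for $w=0$, the bound

$$V(x(t))\le\mathrm e^{-\min\{\epsilon,\epsilon_{\rm ref}\}t}\max\{V(x_0),|\eta_0|\}$$

for the FIR mechanism. For fixed $\eta_0$, part (a) thus provides a plant on which $x_j\ne0$ for all $j$.

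For $j\ge m_F$, this mechanism forms the mean of $V(x_j)$ and the discounted values $V(x_{j-1}),\dots,V(x_{j-m_F+1})$. It selects $t_{\min}$ whenever this mean is smaller than $V(x_j)$ [6, Algorithm 2].

If the preceding $m_F-1$ intervals were long, then $V$ increased strictly over each of them. The mean is then smaller than $V(x_j)$, and $h_j=t_{\min}$. So every $m_F$ consecutive intervals after $t_1$ include a short one, which proves (c). ∎
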